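\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\jump}{\mathrm{jump}}

\begin{document}

\title{Staggered Rollouts with Adversarial Outcomes:\\ $1/(N\log^3 T)$ Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study staggered rollouts, experiments in which each of $N$ units is
observed for $T$ rounds and can be moved from control to treatment
only once. The untreated outcomes are bounded and fixed in advance,
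but otherwise arbitrary. When the effect on each unit is constant in
time, we prove that the minimax mean squared error for the average
effect, over all adaptive designs and all estimators, is
$\Theta(1/(N\log^3T))$. The standard model-free guarantee is $O(1/N)$,
and we show that linear estimators with nonadaptive designs cannot
improve on $1/(N\log^2T)$. Our estimator compares maxima of the
outcomes on all time scales around a random adoption date.

We also determine the minimax rate when effects vary arbitrarily with
the time since adoption. For every nonnegative weighting of the first
$T/2$ lags, it is the squared operator norm of the Hankel matrix of
the weights, divided by $N$. Further results cover carryover effects
and a budget of several switches, and give exact leading constants
when the outcomes are bounded in mean square.
\end{abstract}

\section{Introduction}

Many interventions cannot be withdrawn once they are made. The usual
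way to experiment with such an intervention is a \emph{staggered
rollout}, also called a \emph{stepped-wedge} design: the units start
in the control condition and adopt the treatment on randomized dates
\citep{HH07,XABI24}. The experimenter can compare different units on
the same round, and she can also compare a unit with its own past. The
value of the second comparison depends on how the unit would have
evolved without the treatment.

For example, suppose that an online platform deploys a new
recommendation system in $N$ markets and records a performance metric
in each market every minute. There are few markets and very many
minutes. However, each market has its own trends, cycles and shocks,
and the platform has no reliable model for them. If the metric rises
after a launch, it might have risen anyway. How much precision do the
many measurements provide, and how should the platform extract it?

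We formalize the question as a game against an oblivious adversary. The
adversary fixes a \emph{baseline} $b_{it}\in[0,1]$ for each unit
$i\in[N]=\{1,\ldots,N\}$ and round $t\in[T]$, together with an
\emph{effect} $\tau_i\in\R$ for each unit. On round $t$, the
experimenter decides which of the untreated units adopt the treatment,
and then observes
\begin{equation}\label{eq:model}
Y_{it}=b_{it}+\tau_i\,\ind{t\ge A_i}\qquad\text{for all } i\in[N].
\end{equation}
Here $A_i\in[T+1]$ is the adoption date of unit $i$, and $A_i=T+1$
means that the unit is never treated. Her decisions may depend on a
private random seed and on all earlier observations. At the end, she
outputs an estimate $\hat\theta$ of $\theta=\frac1N\sum_i\tau_i$. The
\emph{risk} of her strategy is the supremum of
$\E[(\hat\theta-\theta)^2]$ over the adversary's choices, and the
\emph{minimax risk} is the infimum of the risk over all measurable
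strategies.

Optimal rollouts are well understood under stochastic models of the
baseline. With unit effects, round effects and independent errors, the
variance is of order $1/(NT)$, and the best allocation of adoption
dates is known \citep{HH07,LCF15}. \citet{XABI24} extend this theory to
lagged effects, latent factors and adaptive experiments. Such
conclusions are sensitive to serial correlation \citep{BDM04}. When
the correlation is unrestricted, the variance of least squares can
remain of order $1/N$ however large $T$ is \citep{Hansen07}.

Much less is known without a model. \citet{AI22} and \citet{RS23}
analyze linear estimators for staggered rollouts using only the
randomness of the design, and obtain variances of order $1/N$.
\citet{BDT23} and \citet{BSZ23} find minimax designs for temporal
experiments with a prescribed estimator. \citet{Chen23} allows
adversarial outcomes and a random adoption date, but measures error
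relative to the best synthetic control. Minimax analysis over both the
design and the estimator has recently been carried out for
single-round experiments \citep{KHS26,Hull26,KA26}. To our knowledge,
the minimax rate of a staggered rollout has remained undetermined.

The closest result that does benefit from a long horizon comes from
selective prediction. \citet{Drucker13} showed that a forecaster who
chooses a future window can predict the mean of an arbitrary bounded
sequence on that window with squared error $O(1/\log T)$.
\citet{QV19} proved that this is optimal. Starting the treatment at the
time of the forecast gives risk $O(1/\log T)$ in our game with $N=1$.
As we show, this is two logarithmic factors away from the truth.

\subsection{Our Results}

Our main result determines the minimax risk. Throughout, the constants
hidden in asymptotic notation are universal.

\begin{theorem}\label{thm:main}
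For all $N\ge1$ and $T\ge10$, the minimax risk in the model
\eqref{eq:model} is
$$
\Theta\Big(\frac{1}{N\log^3T}\Big).
$$
The upper bound is attained by an unbiased estimator with independent
adoption dates drawn in advance. The lower bound holds even if all
units have the same effect and all treated outcomes lie in $[0,1]$.
\end{theorem}

In many applications the effect builds up or wears off, and the target
is a weighted average over the time since adoption \citep{SA21}. To
cover this case, let the adversary choose an arbitrary \emph{effect
curve} $\tau_i:\mathbb{Z}\to[-1,1]$ for each unit, with $\tau_i(s)=0$
for $s<0$. Given weights $w_0,\ldots,w_{L-1}$, the outcomes and the
target are now
\begin{equation}\label{eq:curve}
Y_{it}=b_{it}+\tau_i(t-A_i),\qquad
\theta=\frac1N\sum_{i=1}^N\sum_{s=0}^{L-1}w_s\,\tau_i(s).
\end{equation}
Set $w_s=0$ for $s\ge L$. Let $H_w=(w_{j+k})_{0\le j,k<L}$ be the
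Hankel matrix of the weights and let $\|H_w\|$ be its operator norm.

\begin{theorem}\label{thm:curve}
For all $N\ge1$, all $T\ge2L$ and all nonnegative weights, the minimax
risk in the model \eqref{eq:curve} is $\Theta(\|H_w\|^2/N)$.
\end{theorem}

Equal weights $w_s=1/L$ have $1/2\le\|H_w\|\le1$, so a long experiment
does not improve their rate. In contrast, weights proportional to
$1/(s+1)$ have $w_0\le\|H_w\|\le\pi w_0$ by Hilbert's inequality
\citep{HLP52}. The corresponding weighted average has minimax risk
$\Theta(1/(N\log^2L))$, with no assumption on the shape of the curves.

The main new ingredient is the estimator behind
Theorem~\ref{thm:main}. It turns one adoption into about $\log T$
randomized comparisons, each with noise of typical size $1/\log T$. Its
analysis uses a telescoping argument across scales, of the kind found
in \citet{Drucker13} and \citet{QV19}. Our lower bounds for bounded
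outcomes use a variant of the multi-scale random walk of
\citet{DDKP14}. The same power of the logarithm appears in the squared
maximum error of private continual counting \citep{BL26}, although we
use no result about that problem.

We describe the estimator in Sec.~\ref{sec:construction} and the
adversary's process in Sec.~\ref{sec:process}. Both theorems are proved
in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:extensions} treats linear
estimators, repeated switching with carryover, and exact constants.

\section{Constructing the Estimator}\label{sec:construction}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Subroutine} $\jump(y,a)$, for a sequence $y_0,\ldots,y_{4^n}$
and a position $a\in[4^n]$.
\begin{enumerate}
\item Set $I_0=[4^n]$. For $j=1,\ldots,n$, split $I_{j-1}$ into four
  equal intervals $Q_{j,1},\ldots,Q_{j,4}$, from left to right. Let
  $c_j$ be the index of the one that contains $a$, and set
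  $$
  I_j=Q_{j,c_j},\qquad
  D_j=\max_{t\in Q_{j,3}}y_t-\max_{t\in Q_{j,1}}y_t .
  $$
\item If no $c_j$ equals $2$, return $y_a-y_{a-1}$. Otherwise, return
  the unique $x$ with
  $$
  \sum_{j:\,c_j=2}\psi(D_j-x)=\sum_{j:\,c_j=4}\psi(D_j),
  \qquad \psi(u)=\mathrm{sign}(u)\sqrt{|u|}.
  $$
\end{enumerate}
\textbf{Strategy} for $N$ units and $T\ge10$ rounds.
\begin{enumerate}
\item Let $n$ be the largest integer with $2(4^n+1)\le T$. Split the
  first $2(4^n+1)$ rounds into two consecutive windows, each with
  positions $0,\ldots,4^n$.
\item For each unit $i$, draw $a_i\in[4^n]$ and $k_i\in\{1,2\}$
  uniformly and independently. Start its treatment at position $a_i$
  of window $k_i$.
\item With $Y_i^{(k)}$ denoting the outcomes of unit $i$ in window $k$,
  set
  $$
  \hat\tau_i=\jump\big(Y_i^{(k_i)},a_i\big)-\jump\big(Y_i^{(3-k_i)},a_i\big).
  $$
\item Output $\hat\theta=\frac1N\sum_i\hat\tau_i$.
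\end{enumerate}
\end{minipage}}
\caption{A design and an estimator with risk $O(1/(N\log^3T))$.}
\label{fig:strategy}
\end{figure}

The experimenter's strategy appears in Fig.~\ref{fig:strategy}. Its
subroutine estimates the jump of a sequence at a position $a$. If $a$
is uniform, its digits $c_1,\ldots,c_n$ are independent and uniform on
$\{1,2,3,4\}$, and each digit acts as a separate treatment assignment.
When $c_j=2$, the adoption falls between the two quarters compared by
the \emph{contrast} $D_j$, so the effect is added to $D_j$. When
$c_j=4$, both quarters are untreated and the same contrast serves as a
control.

Most contrasts of a bounded baseline have size $O(1/n)$, but a few may
have constant size. We therefore combine them by an M-estimator
\citep{Huber64}. The function $\psi$ is an increasing bijection of
$\R$, so the equation in step 2 has exactly one solution.

The subroutine may be biased, and its bias would not shrink when we
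average over units. The second window provides a placebo that cancels
the bias exactly. This relies on the following property.

\begin{lemma}\label{lem:equivariant}
If $y'_t=y_t+\alpha+\tau\ind{t\ge a}$ for some $\alpha,\tau\in\R$, then
$\jump(y',a)=\jump(y,a)+\tau$.
\end{lemma}

\begin{proof}
Passing from $y$ to $y'$ adds $\tau$ to $y_a-y_{a-1}$ and to every
$D_j$ with $c_j=2$. It does not change any $D_j$ with $c_j=4$.
\end{proof}

\section{The Stochastic Process}\label{sec:process}

To prove lower bounds, we draw the baseline at random. We use the
multi-scale random walk of \citet{DDKP14}, along with their observation
that a round is informative only if the signal differs between that
round and its parent. We make the steps bounded, which lets the
argument cover every $N$, and we let their size depend on the scale.

\subsection{Levels and Energies}

Fix an integer $J\ge0$. The \emph{level} $\delta(t)$ of a round $t$ is
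the largest $j\le J$ such that $2^j$ divides $t$. The \emph{parent} of
$t$ is $\rho(t)=t-2^{\delta(t)}$ if $\delta(t)<J$, and $\rho(t)=0$ if
$\delta(t)=J$. For each $j<J$, the intervals $(\rho(t),t]$ with
$\delta(t)=j$ are disjoint and have length $2^j$.

Given step sizes $\sigma_0,\ldots,\sigma_J>0$, define
$$
W_0=0,\qquad W_t=W_{\rho(t)}+\xi_t .
$$
The steps $\xi_t$ are independent, and $\xi_t$ has density
$f_{\sigma_{\delta(t)}}$, where
$$
f_\sigma(u)=\frac1\sigma\cos^2\Big(\frac{\pi u}{2\sigma}\Big)\ind{|u|\le\sigma}.
$$
This is the classical density of least Fisher information on an
interval \citep{Bickel81}. Levels strictly increase along the chain
$t,\rho(t),\rho(\rho(t)),\ldots$ until it reaches $0$. Hence the chain
has at most $J+1$ steps, and
\begin{equation}\label{eq:bounded}
|W_t|\le\sigma_0+\cdots+\sigma_J .
\end{equation}

Let $\Zcal\subseteq\{0,1\}^T$ be the set of treatment sequences that a
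unit is allowed to receive. In a staggered rollout, these are the
nondecreasing sequences. A \emph{response} assigns to each $z\in\Zcal$
numbers $x_1(z),\ldots,x_T(z)\in[0,1]$, where $x_t(z)$ depends only on
$z_1,\ldots,z_t$. We set $x_0(z)=0$.

\begin{definition}[\emph{energies}]
A response has energies at most $e_0,\ldots,e_J>0$ if, for every
$z\in\Zcal$ and every level $j$,
$$
\sum_{t\in[T]:\ \delta(t)=j}\big(x_t(z)-x_{\rho(t)}(z)\big)^2\le e_j .
$$
\end{definition}

\subsection{Precision Requires Energy}

Give each unit an independent copy of the walk, let $z_i$ be the
treatment sequence of unit $i$, and consider the outcomes
\begin{equation}\label{eq:hard}
Y_{it}=\tfrac12+W_{it}+\eps\,x_t(z_i).
\end{equation}
The experimenter knows the response and tries to estimate $\eps$.

\begin{lemma}\label{lem:twopoint}
Suppose that the response has energies at most $e_0,\ldots,e_J$. Let
$\Ical\ge\sum_je_j/\sigma_j^2$ and $\eps_1=2/(\pi\sqrt{N\Ical})$. For
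every strategy, there is $\eps\in\{0,\eps_1\}$ under which its output
satisfies $\E[(\hat\eps-\eps)^2]\ge1/(40N\Ical)$.
\end{lemma}

\begin{proof}
The function $\sqrt{f_\sigma}$ is absolutely continuous, and its
derivative has squared $L^2$ norm $\pi^2/(4\sigma^2)$. Therefore, for
every shift $d$,
\begin{equation}\label{eq:affinity}
\int\sqrt{f_\sigma(u)f_\sigma(u-d)}\,du
=1-\tfrac12\big\|\sqrt{f_\sigma}-\sqrt{f_\sigma(\cdot-d)}\big\|_2^2
\ge1-\frac{\pi^2d^2}{8\sigma^2}.
\end{equation}
Fix the seed, set $Y_{i0}=1/2$, and order the observations by round and
then by unit. The earlier observations determine
$d_{it}=x_t(z_i)-x_{\rho(t)}(z_i)$, and
$$
Y_{it}=Y_{i,\rho(t)}+\eps\,d_{it}+\xi_{it}.
$$
Let $p_{it}$ and $q_{it}$ be the conditional densities of $Y_{it}$
under $\eps=0$ and $\eps=\eps_1$, and let
$\alpha_{it}=\int\sqrt{p_{it}q_{it}}$. By \eqref{eq:affinity}, on every
history,
$$
\sum_{i,t}(1-\alpha_{it})\le\frac{\pi^2\eps_1^2}{8}\,N\Ical=\frac12,
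\qquad\text{so}\qquad\prod_{i,t}\alpha_{it}\ge\frac12 .
$$
Each $\sqrt{p_{it}q_{it}}/\alpha_{it}$ is a conditional probability
density, so the product of these functions integrates to one. The joint
densities $p=\prod p_{it}$ and $q=\prod q_{it}$ thus satisfy
$\int\sqrt{pq}\ge1/2$. Integrating over the seed as well and applying
Cauchy--Schwarz,
$$
\frac{\eps_1}{2}
\le\int\big(|\hat\eps|+|\hat\eps-\eps_1|\big)\sqrt{pq}
\le\Big(\int\hat\eps^2p\Big)^{1/2}+\Big(\int(\hat\eps-\eps_1)^2q\Big)^{1/2}.
$$
One of the last two integrals is at least
$\eps_1^2/16=1/(4\pi^2N\Ical)\ge1/(40N\Ical)$.
\end{proof}

We now optimize the step sizes subject to a bound on the walk. This is
the source of the third power in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:lower}
Suppose that the response has energies at most $e_0,\ldots,e_J$ and
that $\Gamma=(\sum_je_j^{1/3})^3\ge1$. For every strategy, there are a
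fixed baseline with values in $[1/4,3/4]$ and a number $\eps\in[0,1/4]$
such that, on the outcomes $Y_{it}=b_{it}+\eps x_t(z_i)$,
$$
\E[(\hat\eps-\eps)^2]\ge\frac1{640\,N\,\Gamma}.
$$
\end{corollary}

\begin{proof}
Take $\sigma_j=e_j^{1/3}/(4\Gamma^{1/3})$. Then $|W_{it}|\le1/4$ by
\eqref{eq:bounded}. Lemma~\ref{lem:twopoint} applies with
$\Ical=16\Gamma$ and $\eps_1\le1/(2\pi)$. Its bound holds on average
over $b_{it}=1/2+W_{it}$, and hence for some realization.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Most Contrasts Are Small}

By Lemma~\ref{lem:equivariant}, it suffices to study the subroutine on
a sequence with no treatment effect. In this subsection,
$y_0,\ldots,y_{4^n}\in[0,1]$ are fixed and $a$ is uniform on $[4^n]$.
Let $\Fcal_j$ be the $\sigma$-algebra generated by $c_1,\ldots,c_j$.
The contrast $D_j$ is $\Fcal_{j-1}$-measurable, and $c_j$ is
independent of $\Fcal_{j-1}$.

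\begin{lemma}\label{lem:contrasts}
The sum $V=\sum_{j=1}^n|D_j|$ satisfies $\E[V^2]\le32$.
\end{lemma}

\begin{proof}
Let $m_j=\max_{t\in I_j}y_t$, so that
$1\ge m_0\ge\cdots\ge m_n\ge0$. On one of the quarters $Q_{j,1}$ and
$Q_{j,3}$, the maximum of $y$ is at most $m_{j-1}-|D_j|$. That quarter
becomes $I_j$ with conditional probability $1/4$, so
$$
|D_j|\le4\,\E[m_{j-1}-m_j\mid\Fcal_{j-1}].
$$
The differences telescope, giving
$\E[\sum_{k\ge j}|D_k|\mid\Fcal_{j-1}]\le4$ for every $j$. In
particular $\E[V]\le4$, and
\[
\E[V^2]\le2\sum_{j=1}^n\E\Big[|D_j|\sum_{k\ge j}|D_k|\Big]\le8\,\E[V]\le32.
\qedhere
\]
\end{proof}

This lemma explains the square root in $\psi$. The sum of the
$\psi(D_j)^2$ is $V$, so the noise in the estimating equation has
constant size. Meanwhile, the equation has order $n$ terms whose slope
is at least of order $\sqrt n$.

\begin{lemma}\label{lem:jump}
There is a universal constant $C$ such that
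$\E[\jump(y,a)^2]\le C/n^3$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Write $X=\jump(y,a)$, let $K$ be the number of digits equal to $2$, and
define
$$
S=\sum_{j=1}^n\big(\ind{c_j=2}-\ind{c_j=4}\big)\,\psi(D_j).
$$
The summands are martingale differences, and the sum of their squares
is at most $V$. The inequality of \citet{Burkholder88} states that
$\E[(\sum_jd_j)^4]\le81\,\E[(\sum_jd_j^2)^2]$ for any martingale
differences $d_j$. Hence $\E[S^4]\le81\,\E[V^2]$.

Suppose that $K\ge1$ and $X\ne0$. The equation that defines $X$ gives
$$
S=\sum_{j:\,c_j=2}\big(\psi(D_j)-\psi(D_j-X)\big),
$$
and all terms have the sign of $X$. Since $\psi$ is the integral of
$1/(2\sqrt{|u|})$, each term has absolute value at least
$|X|/(2\sqrt{|D_j|+|X|})$. By the convexity of $u\mapsto u^{-1/2}$,
$$
|S|\ge\frac{K|X|}{2\sqrt{V/K+|X|}} .
$$
Squaring, and then using the inequality of arithmetic and geometric
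means, we get
$$
K^3X^2\le4S^2V+4S^2K|X|\le4S^2V+\tfrac12K^3X^2+\frac{8S^4}{K}.
$$
Consequently,
\begin{equation}\label{eq:pathwise}
K^3X^2\le8S^2V+16S^4\le4V^2+20S^4 .
\end{equation}
The last bound on $K^3X^2$ also holds trivially if $K=0$ or $X=0$.

It remains to handle small values of $K$. We always have
$|X|\le1+n^2$. Indeed, if $K=0$ then $|X|\le1$. If $K\ge1$ and $|X|>1$,
the terms $\psi(D_j-X)$ have a common sign and absolute values at least
$\sqrt{|X|-1}$, while the other side of the defining equation has
absolute value at most $n$. Since $K$ is binomial with parameters $n$
and $1/4$, Hoeffding's inequality gives $\Pr(K<n/8)\le e^{-n/32}$.
Together with \eqref{eq:pathwise} and Lemma~\ref{lem:contrasts}, this
yields
\[
\E[X^2]\le\frac{512}{n^3}\,\E[4V^2+20S^4]+(1+n^2)^2e^{-n/32}=O(n^{-3}).
\qedhere
\]
\end{proof}

\subsection{Constant Effects}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
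Consider the strategy in Fig.~\ref{fig:strategy}. In window $k_i$, the
treatment adds a step of height $\tau_i$ at position $a_i$. In the
other window it adds a constant, either $0$ or $\tau_i$. By
Lemma~\ref{lem:equivariant},
$$
\hat\tau_i-\tau_i=(-1)^{k_i-1}
\Big(\jump\big(b_i^{(1)},a_i\big)-\jump\big(b_i^{(2)},a_i\big)\Big),
$$
where $b_i^{(k)}$ is the baseline in window $k$. The sign is uniform
and independent of $a_i$, so this error has mean zero. Its variance is
at most $4C/n^3$ by Lemma~\ref{lem:jump}. The errors are independent
across units, so the risk is at most $4C/(Nn^3)$, and
$n=\Theta(\log T)$.

For the lower bound, take $x_t(z)=z_t$ and
$J=\lfloor\log_2T\rfloor$. On each level $j<J$, at most one interval
$(\rho(t),t]$ contains the adoption date. Level $J$ has only one round.
All energies are therefore at most $1$. In the instances of
Corollary~\ref{cor:lower}, every unit has effect $\eps$ and all
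outcomes lie in $[0,1]$. Thus every strategy has risk at least
$1/(640N(J+1)^3)$.
\end{proof}

\subsection{Arbitrary Effect Curves}

We need two classical results on Hankel matrices. For a function
$\varphi$ on the unit circle, its $s$-th Fourier coefficient is the
coefficient of $\zeta^s$ in its Fourier series.

\begin{fact}[\citealp{Nehari57}]\label{fact:nehari}
For every finitely supported real sequence $v_0,v_1,\ldots$, there is a
function $\varphi$ on the unit circle with $\|\varphi\|_\infty=\|H_v\|$
whose $s$-th Fourier coefficient equals $v_s$ for all $s\ge0$.
\end{fact}

We take all coefficients of $\varphi$ to be real, by averaging
$\varphi(\zeta)$ with $\overline{\varphi(\bar\zeta)}$. In our
estimator, the coefficients with negative indices will be the weights
of the rounds before adoption.

\begin{fact}[C.~Fefferman; see \citealp{SS81,Bonsall84}]\label{fact:fefferman}
There is a universal constant $C'$ such that, for all nonnegative
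weights,
$$
\|H_w\|^2\le C'\Big(w_0^2+\sup_{m\ge1}F_m^2\Big),
\qquad\text{where}\quad
F_m^2=\sum_{k\ge1}\Big(\sum_{s=km}^{(k+1)m-1}w_s\Big)^2 .
$$
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
\emph{Upper bound.} Set $v_s=w_s(T+1)/(T-s)$ for $0\le s<L$, and
$v_s=0$ for $s\ge L$. Then $0\le v_s\le2w_s$, so
$\|H_v\|\le2\|H_w\|$. Let $\phi_s$ be the Fourier coefficients of the
function in Fact~\ref{fact:nehari}, and let $\Phi$ be the
$(T+1)\times T$ matrix with entries $\Phi_{at}=\phi_{t-a}$. By
Parseval's identity, $\|\Phi\|\le\|H_v\|$. The column sums
$\beta=\Phi^{\top}\mathbf 1$ therefore satisfy
$\|\beta\|_2^2\le(T+1)\|H_v\|^2$.

Draw the dates $A_i$ independently and uniformly from $[T+1]$, and
output the average of
$$
\hat\theta_i=\sum_{t=1}^T\phi_{t-A_i}Y_{it}
-\sum_{t<A_i}\frac{\beta_t\,Y_{it}}{T+1-t}.
$$
Fix a unit and drop its index. Its estimate equals $P_1+P_2-P_3$, where
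$$
P_1=\sum_{s=0}^{T-A}v_s\tau(s),\qquad
P_2=(\Phi b)_A,\qquad
P_3=\sum_{t<A}\frac{\beta_tb_t}{T+1-t}.
$$
Since $\Pr(T-A\ge s)=(T-s)/(T+1)$, we have
$\E[P_1]=\sum_sw_s\tau(s)$. Since $\Pr(A>t)=(T+1-t)/(T+1)$, both $P_2$
and $P_3$ have mean $\sum_t\beta_tb_t/(T+1)$. The estimate is thus
unbiased.

We bound the three variances separately. Comparing $P_1$ with the
constant $\sum_sv_s\tau(s)$, and using $v_s\ge0$ and $|\tau(s)|\le1$,
gives
$$
\mathrm{Var}(P_1)\le\frac1{T+1}\sum_{d\ge0}\Big(\sum_{s\ge d}v_s\Big)^2
=\frac{\|H_v\mathbf 1\|_2^2}{T+1}\le\|H_v\|^2 .
$$
Next, $\E[P_2^2]=\|\Phi b\|_2^2/(T+1)\le\|H_v\|^2$. For $P_3$ we use
the dual form of Hardy's inequality,
$\sum_{j\ge1}(\sum_{k\ge j}u_k/k)^2\le4\sum_ku_k^2$ \citep{HLP52}. With
$k=T+1-t$, it gives
$$
\E[P_3^2]\le\frac4{T+1}\sum_t\beta_t^2b_t^2\le4\|H_v\|^2 .
$$
Each $\hat\theta_i$ therefore has standard deviation at most
$4\|H_v\|\le8\|H_w\|$, and the risk is at most $64\|H_w\|^2/N$.

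\medskip
\emph{Lower bound.} Let $g:\mathbb Z\to[0,1]$ vanish on the negative
integers, and give every unit the curve $\eps g$. Then $x_t=g(t-A)$ is
a response and the target is $\eps\sum_sw_sg(s)$.
Corollary~\ref{cor:lower} bounds the risk from below by
\begin{equation}\label{eq:shape}
\frac{\big(\sum_sw_sg(s)\big)^2}{640\,N\,\Gamma}.
\end{equation}
Taking $g(s)=\ind{s=0}$ and $J=0$ gives $\Gamma=1$ and the bound
$w_0^2/(640N)$. By Fact~\ref{fact:fefferman}, it remains to prove a
bound of $\Omega(F_m^2/N)$ for every $m$ with $F_m>0$.

Set $u_k=F_m^{-1}\sum_{s=km}^{(k+1)m-1}w_s$ for $k\ge1$, and $u_k=0$
for $k\le0$. The averages $\bar u_k=(u_{k-1}+u_k+u_{k+1})/3$ satisfy
$\sum_k\bar u_k^2\le\sum_ku_k^2=1$. Define
$$
g(s)=\frac13\sum_{k\ge1}u_k\,\Lambda\Big(\frac sm-k\Big),
\qquad\Lambda(r)=\max\big\{0,\min\{1,\,r+1,\,2-r\}\big\}.
$$
This function vanishes for $s\le0$. On $[km,(k+1)m]$ it lies between
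$u_k/3$ and $\bar u_k\le1$, and its slope is at most $\bar u_k/m$ in
absolute value. Hence
$$
\sum_sw_sg(s)\ge\frac{F_m}{3}
\qquad\text{and}\qquad
\sum_s\big(g(s)-g(s-1)\big)^2\le\frac1m .
$$
Take $J=\lceil\log_2m\rceil$. For $j<J$, applying Cauchy--Schwarz on
the disjoint intervals $(\rho(t),t]$ bounds the energy by $2^j/m$. The
rounds of level $J$ are at least $m$ apart, so their energy is at most
$\sum_k\bar u_k^2\le1$. We may therefore take $e_j=2^{j-J+1}$ for all
$j\le J$. Then $2\le\Gamma\le2(1-2^{-1/3})^{-3}$, and
\eqref{eq:shape} is $\Omega(F_m^2/N)$.
\end{proof}

\section{Extensions and Implications}\label{sec:extensions}

\subsection{Linear Estimators Are Suboptimal}

Call a strategy \emph{linear} if its seed determines the adoption dates
and, given the seed, its estimate is an affine function of the
outcomes. With a nonadaptive design, this includes differences in
means, differences in differences, two-way fixed effects, and
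generalized least squares with a prespecified covariance.

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, every linear strategy has
risk $\Omega(1/(N\log^2T))$.
\end{theorem}

\begin{proof}
Let $J=\lfloor\log_2T\rfloor$ and $s^2=1/(16(J+1))$. Let $d(t)\le J+1$
be the number of steps in the chain from $t$ to $0$. We use a
two-valued martingale, as in \citet{QV19}. Set $W'_0=0$, and draw
$W'_t\in\{\pm s\sqrt{d(t)}\}$ so that its mean, conditional on the
past, is $W'_{\rho(t)}$. Then $|W'_t|\le1/4$, and the steps
$W'_t-W'_{\rho(t)}$ are centered and uncorrelated, with variance $s^2$.

Let $W$ be the walk of Sec.~\ref{sec:process} with a common step size
$\sigma$, chosen so that its steps also have variance $s^2$. Then
$\sigma\ge s$, and the two processes have the same first and second
moments. A linear strategy therefore has the same expected squared
error on \eqref{eq:hard} whether we use $W$ or $W'$. For $W$,
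Lemma~\ref{lem:twopoint} with $x_t(z)=z_t$ and $\Ical=16(J+1)^2$ bounds
this error from below by $1/(640N(J+1)^2)$ for some $\eps$. For $W'$,
every realization of the baseline lies in $[0,1]$.
\end{proof}

\subsection{Several Switches and Carryover}

Suppose now that the treatment status $z_{it}$ of each unit may change
up to $M$ times, starting from $z_{it}=0$ for $t\le0$, and that a
change takes $\ell$ rounds to settle. Formally, $Y_{it}$ is a function
of $z_{i1},\ldots,z_{it}$ that the adversary fixes in advance. It
equals $b_{it}+\tau_iz_{it}$ whenever
$z_{i,t-\ell+1}=\cdots=z_{it}$, and is arbitrary otherwise. The case
$M=1$ is a rollout with an unknown ramp-up, and larger values of $M$
give switchback experiments with a switching budget.

\begin{theorem}\label{thm:switches}
For all $N,M,\ell\ge1$ and $T\ge10M\ell$, the minimax risk for
$\frac1N\sum_i\tau_i$ is
$$
\Theta\Big(\frac1{NM\log^3(T/(M\ell))}\Big).
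$$
\end{theorem}

\begin{proof}
For the upper bound, hold the status constant on blocks of $\ell$
rounds and keep only the last outcome of each block. For each unit,
form $\lceil M/2\rceil$ consecutive segments of
$\lfloor T/(M\ell)\rfloor\ge10$ blocks. Regard each segment as a
separate unit and apply Theorem~\ref{thm:main}. Each actual unit
switches at most $2\lceil M/2\rceil-1\le M$ times.

For the lower bound, take $x_t(z)=\frac1\ell\sum_{r=0}^{\ell-1}z_{t-r}$,
which is consistent with the model. Its total variation is at most $M$,
and $|x_t-x_{t-1}|\le1/\ell$. Let $J=\lceil\log_2(T/M)\rceil$. On a
level $j<J$, the differences $|x_t-x_{\rho(t)}|$ sum to at most $M$,
and each is at most $\min\{1,2^j/\ell\}$. Level $J$ has at most $M$
rounds, and $2^J\ge\ell$. So we may take $e_j=M\min\{1,2^j/\ell\}$ for
all $j\le J$. This gives
$1\le\Gamma\le M(\log_2(T/(M\ell))+7)^3$, and
Corollary~\ref{cor:lower} completes the proof.
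\end{proof}

\subsection{Exact Constants under a Mean Square Bound}

Finally, we allow any real baseline with
$\frac1{NT}\sum_{i,t}b_{it}^2\le1$, and assume that all units share one
effect curve, which may take any real values. In this model the Hankel
norm gives the leading constant, for weights of any sign. The result
also shows that a mean square bound does not suffice for the third
logarithm in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
In this model, the minimax risk for $\sum_sw_s\tau(s)$ is
$(1+o(1))\|H_w\|^2/N$ as $N\to\infty$ and $L/T\to0$, uniformly over
nonzero $w\in\R^L$. If $\tau(s)$ is known to be constant for $s\ge0$,
the minimax risk for its value is $(1+o(1))\pi^2/(N\ln^2T)$ as
$N,T\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\gamma=\sqrt{L/T}$ and $\kappa=1/\sqrt{LT}$,
and assume that $\gamma\le1/4$ and $N\ge4$. Set
$v_s=w_s+\kappa\sum_{r>s}w_r$ for $s\ge0$. The Hankel matrix of each
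shift of $w$ is a submatrix of $H_w$ padded with zeros, so
$\|H_v\|\le(1+\gamma)\|H_w\|$. Take $\varphi$ from
Fact~\ref{fact:nehari}, and now let $\phi_s$ denote the Fourier
coefficients of $\varphi q$, where
$$
q(\zeta)=\frac{1-\bar\zeta}{1-(1-\kappa)\bar\zeta},
\qquad\|q\|_\infty=\frac2{2-\kappa}\le1+\gamma .
$$
Multiplying by the denominator and comparing coefficients gives, for
$s\ge0$,
$$
\phi_s-(1-\kappa)\phi_{s+1}=v_s-v_{s+1}=w_s-(1-\kappa)w_{s+1}.
$$
The sequence $\phi_s-w_s$ is bounded, so it vanishes for all $s\ge0$.

Let $T'=T-L+1\ge(1-\gamma^2)T$. For $a\in[T']$, define
$U_a(y)=\sum_{t=1}^T\phi_{t-a}y_t$, and let $\bar U$ be the average of
these $T'$ functionals. The coefficients of $T'\bar U$ are Fourier
coefficients of $\varphi(\zeta)q(\zeta)\sum_{a=1}^{T'}\zeta^a$. This
function is bounded pointwise by
$2\|H_v\|/|1-(1-\kappa)\bar\zeta|$, so its squared $L^2$ norm is at
most $4\|H_v\|^2/\kappa$. With
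$B=\|H_w\|^2(1+\gamma)^2/(1-\gamma)^2$, Parseval's identity and
Cauchy--Schwarz give
\begin{equation}\label{eq:moments}
\frac1{NT'}\sum_{i,a}U_a(b_i)^2\le B,
\qquad
\frac1N\sum_i\bar U(b_i)^2\le4\gamma B .
\end{equation}

Leave a uniformly random set of $N_0=\lceil\sqrt\gamma N\rceil$ units
untreated. Give the other $N_1=N-N_0$ units independent uniform dates
in $[T']$. Output the mean of $U_{A_i}(Y_i)$ over the treated units,
minus the mean of $\bar U(Y_i)$ over the untreated units. For a treated
unit, $U_{A_i}(Y_i)=\theta+U_{A_i}(b_i)$. The error is therefore a sum
of two centered, uncorrelated terms.

The first is the mean of $U_{A_i}(b_i)-\bar U(b_i)$ over the treated
units, with variance at most $B/N_1$. The second is the difference
between the two group means of $\bar U(b_i)$, with variance at most
$\frac{N}{N_0N_1(N-1)}\sum_i\bar U(b_i)^2$. By \eqref{eq:moments}, the
risk is at most
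$$
\frac{B(1+8\sqrt\gamma)}{N_1}=(1+o(1))\frac{\|H_w\|^2}{N}.
$$
For a constant curve, use weights proportional to $1/(s+1)$ that sum to
one, with $L=\lfloor T/\ln T\rfloor$. Hilbert's inequality gives
$\|H_w\|\le\pi/\ln L$.

\medskip
\emph{Lower bounds.} Let $u=(u_0,\ldots,u_{T-1})$ be a unit vector,
extended by zero. Draw $\xi_{ir}\sim\mathcal N(0,\sigma^2)$ and
$\eps\sim\mathcal N(0,\lambda^2)$ independently, with
$\sigma^2=1-N^{-1/4}$. Set
$$
b_{it}=\sum_{r=1}^tu_{t-r}\,\xi_{ir},\qquad\tau=\eps\,(u*u),
$$
where $*$ denotes convolution. Then
$Y_{it}=\sum_{r=1}^tu_{t-r}X_{ir}$ with
$X_{ir}=\xi_{ir}+\eps u_{r-A_i}$.

The coefficient $u_{r-A_i}$ is determined by the seed and the earlier
rounds. Hence, given the seed and all $X_{ir}$, the variable $\eps$ is
Gaussian with precision
$\lambda^{-2}+\sigma^{-2}\sum_{i,r}u_{r-A_i}^2$. Its variance is thus
at least $\nu=(\lambda^{-2}+N/\sigma^2)^{-1}$. For a standard Gaussian
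$Z$ and any $c>0$, every estimator consequently satisfies
$$
\E\min\{(\hat\eps-\eps)^2,c\nu\}\ge\nu\,\E\min\{Z^2,c\}.
$$
The quantity $\frac1{NT}\sum_{i,t}b_{it}^2$ is an average of $N$
independent nonnegative Gaussian quadratic forms, each with mean at
most $\sigma^2$ and hence variance at most $2$. By Chebyshev's
inequality, it exceeds $1$ with probability at most $2N^{-1/2}$.
Discarding that event, the worst-case squared error for $\eps$ over
admissible baselines is at least
$\nu(\E\min\{Z^2,c\}-2cN^{-1/2})$. Taking $c=N^{1/4}$ and letting
$\lambda\to\infty$ makes this $(1-o(1))/N$, uniformly in $u$.

For the first claim, let $u$ be a unit eigenvector of $H_w$ with
$|u^\top H_wu|=\|H_w\|$, padded with zeros. The target is then
$\pm\eps\|H_w\|$. For the second claim, we use the square root of the
prefix sum matrix, familiar from private counting \citep{FHU23}. Take
$$
u_s=\frac{1}{\sqrt G}\binom{2s}{s}4^{-s},\qquad
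G=\sum_{s<T}\binom{2s}{s}^216^{-s}=(1+o(1))\frac{\ln T}{\pi}.
$$
The numbers $\binom{2s}{s}4^{-s}$ are the Taylor coefficients of
$(1-\zeta)^{-1/2}$, so $\tau(s)=\eps/G$ for all $0\le s<T$. The risk is
at least $(1-o(1))/(NG^2)$.
\end{proof}

\section{Summary}

We showed that a staggered rollout with $N$ units, $T$ rounds and
arbitrary bounded baselines has minimax risk $\Theta(1/(N\log^3T))$
when effects are constant in time. For arbitrary effect curves and
nonnegative weights, the rate is $\Theta(\|H_w\|^2/N)$. In both cases,
choosing the adoption dates adaptively gains at most a constant factor.
In the first case, nonlinear estimation gains a factor of at least
order $\log T$.

We have not optimized the constant in Theorem~\ref{thm:main}, and the
one that our proof gives is too large to establish a gain at practical
horizons. Its exact value remains open. Our models also exclude
interference between units and effects that vary with calendar time.

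\end{document}
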